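# Improper Kernels That Emulate Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Improper deep kernels replace the training of a neural network by a single SVM, at the price of an exponential sample bound. We show that neither convexity nor a fixed kernel forces this price, provided each input is padded with logarithmically many random bits, which we call a tag. Take any efficient algorithm that trains a two-layer threshold network on Boolean inputs, with polynomially bounded integer output weights. We construct a kernel for which the exactly solved SVM, followed by a majority vote over the tag of the test point, matches the algorithm's error up to $\epsilon$ on every distribution. The overhead in samples and time is polynomial. If the algorithm outputs a halfspace, no vote is needed. In particular, noiseless parities are learnable in polynomial time with the vote. Without it, $n^{O(\sqrt s)}$ uniform examples suffice for $s$-sparse parities at any fixed accuracy. We also give a non-explicit class that a tagged SVM learns under every distribution from polynomially many examples, although every random feature map needs exponential dimension.

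## 1 Introduction

Support vector machines and neural networks are usually seen as opposite ends of a trade. An SVM fixes its representation before seeing the data and solves a convex problem. A network adapts its representation to the data and gives up convexity.

Heinemann, Livni, Eban, Elidan and Globerson [15] tried to obtain both advantages. They integrate over the weights of a finite architecture to get a kernel, and show that the resulting SVM competes with any stable network of that architecture. Their sample bound is exponential in the number of weights. They regard this as the cost of convexity, and ask which assumptions would make the sample size polynomial. They also observe that their closed-form kernel beats its approximation by random features.

The surrounding literature is mostly negative. Most classes of small VC dimension have no embedding of low dimension or large margin [9]. Kernel methods need $n^{\Omega(s)}$ examples or features for $s$-sparse parities [2, 11, 16]. These results, however, concern exact representation, bounded norms or the squared loss. They do not determine the classification error of the SVM itself.

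We show that this error can be much smaller than they suggest. Our one change to training is to append an independent random tag to each Boolean input. The results are as follows.

- **Emulation.** For every efficient algorithm that outputs a halfspace over fixed features, there is a kernel whose SVM is as accurate, up to $\epsilon$, on every distribution. With a vote over the test point's tag, this extends to algorithms that train both layers of a two-layer threshold network with polynomially bounded integer output weights (Theorem 4.1). So any assumption that permits efficient training of such networks also gives the kernel approach polynomial sample complexity.
- **Parities.** With noiseless labels, the voted SVM learns all parities in polynomial time. The plain SVM learns $s$-sparse parities to fixed accuracy from $n^{O(\sqrt s)}$ uniform examples. A superpolynomial lower bound for plain tagged SVMs on parities, covering random kernels, would imply one for depth-two threshold circuits (Section 4.1).
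- **Characterization.** For a known marginal and noiseless labels, the emulation has a converse (Section 4.2).
- **Separation.** For an unknown marginal, an exact kernel can be exponentially stronger than every random feature map. The class and kernel in this result use a non-explicit table (Theorem 5.1).

Our kernels have the integral form of [15], but they are not the fully connected kernel computed there. They are built for a given sample size, their entries have polynomially many bits, and the SVM is solved exactly.

The main idea is that the optimality conditions of an SVM can be made to describe a deep network whose neurons are the training examples. That network can then run a learning algorithm on a small part of the sample.

The closest earlier result is that of Abbe and Sandon [1], who emulate efficient learners by stochastic gradient descent on a specially designed network. It is also classical that linear programs can evaluate circuits [12], but there the reduction writes the constraints. Here the constraints are random examples, and the direction of each depends on a label that we do not control.

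## 2 Improper Learning with Tagged Inputs

Let $X=\{\pm1\}^n$ and let $D$ be a distribution on $X\times\{\pm1\}$. Error always means the probability of misclassification, and $0<\epsilon<1/2$. We use the conventions $\operatorname{sign}(0)=1$ and $\operatorname{sgn}(0)=0$.

The construction of [15] turns a parametric family $f(\xi,w)$, with $w$ uniformly distributed, into the kernel
$$K(\xi,\xi')=\int f(\xi,w)f(\xi',w)\,dw. \tag{1}$$
Given examples $(\xi_i,y_i)_{i=1}^m$, the SVM solves
$$\max_{0\le\beta_i\le C}\ \sum_i\beta_i-\frac12\sum_{i,j}\beta_i\beta_jy_iy_jK(\xi_i,\xi_j) \tag{2}$$
and returns $g(\xi)=\sum_i\beta_iy_iK(\xi_i,\xi)$. As in [15], there is no offset. Any fixed rational $C\ge1$ will do. The program can be solved exactly in time polynomial in its bit length [17].

We use the domain $\Omega=X\times[R]$. An example $(x_i,y_i)\sim D$ is presented as $\xi_i=(x_i,r_i)$, where the *tag* $r_i$ is uniform and independent of everything else. There are two ways to classify a new input $x$:

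- The *plain SVM* draws a fresh tag $r$ and predicts $\operatorname{sign} g(x,r)$.
- The *voted SVM* predicts $\operatorname{sign}\sum_{r\in[R]}\operatorname{sign} g(x,r)$.

A *two-layer trainer* of size $T$ consists of two Boolean circuits of size at most $T$, counting inputs and outputs. The first computes a feature map $F:X\to\mathbb Z^d$, for example $F(x)=(1,x)$. The second maps a labeled sample to the weights of a network
$$H(x)=\operatorname{sign}\Big(\sum_{j=1}^k a_j\operatorname{sign}\langle c_j,F(x)\rangle\Big),\qquad c_j\in\mathbb Z^d,\quad a_j\in\{-T,\dots,T\}. \tag{3}$$
The hidden weights $c_j$ are written in binary and may be exponentially large. A *linear trainer* outputs a single halfspace $\operatorname{sign}\langle c_1,F(x)\rangle$. We write $\operatorname{err}_D(A)$ for the expected error of the output of a trainer $A$.

A randomized trainer is a distribution over trainers, so it may use random features. Our results apply to it one seed at a time. The kernel is then random, and still independent of $D$.

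At polynomial cost we may put (3) in *normal form*: no hidden unit ever receives zero, all $a_j=1$, and $k$ is odd. To do so, add a constant feature and replace $\langle c_j,F\rangle$ by $2\langle c_j,F\rangle+1$. Then replace unit $j$ by $T+a_j$ copies and $T-a_j$ negated copies, and add one unit that is always $+1$. A linear trainer needs only the first step. In normal form, negating all the $c_j$ negates $H$.

## 3 A Kernel That Runs an Algorithm

For a sample $S$, let $-S$ be the sample with all labels flipped. Flipping the labels negates the SVM's output. We therefore begin with *odd* rules, meaning those with $c(-S)=-c(S)$, and remove this restriction in Section 4. The theorem also allows a similarity term $G$, which is needed only in Section 5.

**Theorem 3.1.** *Let $1/\eta\ge2$ and $M\ge2/\eta$ be integers. Let $F:X\to\mathbb Z^d$ and an odd rule $c=(c_1,\dots,c_k)$, defined on samples of size $M$ to $3M$, be computed by circuits of size $T$. Let $G:X^2\to\{-T,\dots,T\}$ be arbitrary, and put*
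$$V_S(x)=\sum_{(x',y')\in S}y'G(x',x),\qquad Y_j(x)=V_S(x)+\langle c_j(S),F(x)\rangle .$$
*There are $m,R\le\operatorname{poly}(T)$ with $m\le\eta R$, a set of reader tags, disjoint sets of output tags $O_1,\dots,O_k$ of size $(1-\eta)R/k$ each, and an integer kernel of the form (1), with the following property. For every $D$, with probability at least $1-4\eta$ over $m$ tagged examples:*

1. *The examples with reader tags, listed in order of their tags, form a sample $S$ with $M\le|S|\le3M$.*
2. *We have $\operatorname{sign} g(x,r)=\operatorname{sign} Y_j(x)$ whenever $Y_j(x)\ne0$ and $r\in O_j$ is not a training tag.*

*The kernel is computed by a circuit of size $\operatorname{poly}(T)$ with one call to $G$.*

The proof uses two notions.

**Layered kernels.** Give each $\xi\in\Omega$ a level $\lambda(\xi)\in[L]$. Give each pair with $\lambda(\xi')<\lambda(\xi)$ a weight $W(\xi',\xi)$. For a large number $B$, let $K$ be the symmetric function with
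$$K(\xi,\xi)=B^{\lambda(\xi)},\qquad K(\xi',\xi)=-B^{\lambda(\xi')}W(\xi',\xi)\quad\text{if }\lambda(\xi')<\lambda(\xi), \tag{4}$$
and $K=0$ on distinct points of equal level. Given the solution of (2), define
$$z_i=B^{\lambda(\xi_i)}\beta_iy_i,\qquad I(\xi)=\sum_{j:\,\lambda(\xi_j)<\lambda(\xi)}W(\xi_j,\xi)\,z_j .$$
Lemma 3.2 below shows that $z_i\approx y_i(1+y_iI(\xi_i))_+$. Each example thus acts as a rectified linear neuron, oriented by its label.

**Noisy programs.** Let $\operatorname{clip}(t)=\max(-1,\min(1,t))$ and
$$\varphi(t)=\tfrac12\big((1+t)_+-(1-t)_+\big)=\tfrac12\big(t+\operatorname{clip}(t)\big).$$
A *program* has inputs in $\{0,\pm1\}$ and nodes $1,\dots,N$. Node $\nu$ is given a linear form $t_\nu$, without constant term, in the inputs and earlier nodes. A *$\delta$-run* assigns to each input a value within $\delta$ of its true value, and to each node a value $v_\nu$ with
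$$|v_\nu-\varphi(t_\nu)|\le\delta(1+|t_\nu|).$$
Here $t_\nu$ is evaluated at the assigned values, and the errors may be adversarial. A *signal* is a fixed linear form in the assigned values. Lemma 3.3 below shows that programs can evaluate circuits to exponential precision.

**Proof of Theorem 3.1.** Set $P=3T+2$, $\delta=10^{-4}T^{-2}$ and $J=2M^2/\eta$.

*The program.* Consider a table with $J$ slots. A slot holds either the vector $y(1,x)$ for one example $(x,y)$, or zeros. A circuit of size $\operatorname{poly}(T)$ reads the table, lists its examples in order as a sample $S$, and outputs the bits of $c(S)$. Apply Lemma 3.3 to this circuit. We obtain a program with $N\le\operatorname{poly}(T)$ nodes and signals $\rho,u_1,u_2,\dots$.

Each coordinate of $c$ can be written as $\sum_e\gamma_e(1+b_e)/2$, where the $b_e\in\{\pm1\}$ are output bits and the $\gamma_e$ are fixed, with $|\gamma_e|\le2^T$. Let the corresponding coordinate of $\tilde c$ be the signal $\sum_e\gamma_e(\rho+u_e)/2$.

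Let $\sigma$ be the first nonzero entry of the table, and put $\kappa=\rho\sigma$. Multiplying the table by $\sigma$ turns $S$ into $\sigma S$, and oddness gives $\rho\,c(\sigma S)=\kappa\,c(S)$. There are at most $T$ output bits, and $\|F(x)\|_\infty\le2^T$. Hence in every $\delta$-run,
$$|\kappa-1|\le100\delta,\qquad\big|\langle\tilde c_j-\kappa c_j(S),F(x)\rangle\big|\le T4^T2^{-P}\le\tfrac14 . \tag{5}$$

*The tags.* Put
$$p=\frac{32N}{\eta\delta^2},\qquad m=\frac{2M+2Np}{\eta},\qquad R=kJm^2 .$$
Divide $[R]$ into intervals as follows. All the sizes are integers.

| Role | Fraction of tags, each | Level |
|---|---|---|
| reader slot $j\in[J]$ | $2M/(Jm)$ | $1$ |
| group $(\nu,\theta)\in[N]\times\{\pm1\}$ | $p/m$ | $\nu+1$ |
| output set $O_j$, $j\in[k]$ | $(1-\eta)/k$ | $N+2$ |

*The weights.* Assign to the program's inputs for slot $j$ the vector $\sum z_i(1,x_i)$, summed over the examples in that slot. Assign to node $\nu$ the value
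$$v_\nu=\frac1{2p}\sum_{\theta=\pm1}\ \sum_{i\text{ in group }(\nu,\theta)}\theta z_i .$$
Each value has the form $\sum_i\omega(\xi_i)z_i$, for a fixed function $\omega$ supported on one level. We can therefore choose $W$, independently of the sample, so that
$$I(\xi)=\theta\,t_\nu\qquad\text{for }\xi\text{ in group }(\nu,\theta),$$
$$-I(x,r)=\sum_{i\text{ reader}}G(x_i,x)z_i+\langle\tilde c_j,F(x)\rangle\qquad\text{for }r\in O_j. \tag{6}$$

Let $K$ be the kernel (4), with $B$ as in Lemma 3.2 for tolerance $\delta/4$. Take $B$ to be a multiple of the common denominator of the weights. The weights and $B^{N+2}$ have $\operatorname{poly}(T)$ bits, so $K$ is integer valued and computable as claimed.

*The good event.* Let $\pi_y$ be the probability of label $y$ under $D$. Each of the following fails with probability at most $\eta$.

- All tags are distinct. The failure probability is at most $m^2/R$.
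- No slot receives two examples. The failure probability is at most $2M^2/J$.
- The number of readers lies in $[M,3M]$. Chebyshev's inequality gives $2/M$.
- For all $\nu,\theta,y$, group $(\nu,\theta)$ has $p\pi_y\pm p\delta/4$ examples of label $y$. Chebyshev's inequality and a union bound give $32N/(p\delta^2)$.

Assume that all four hold. We claim that the assigned values form a $\delta$-run on the table of $S$.

For a reader, $I(\xi_i)=0$, so $|z_i-y_i|\le\delta/4$ by Lemma 3.2. This handles the inputs. For a node, exact counts and exact neurons would give
$$v_\nu=\frac12\sum_y\pi_y\sum_\theta\theta y\,(1+\theta y\,t_\nu)_+=\varphi(t_\nu).$$
The label frequencies cancel because $\theta y$ takes both signs for each $y$. The deviations of the four counts contribute at most $\frac\delta2(1+|t_\nu|)$. The two groups hold at most $4p$ examples, so the tolerance in Lemma 3.2 contributes at most $\delta/2$. This proves the claim.

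Now let $r\in O_j$ be a tag not used in training. By Lemma 3.2, $g(x,r)$ equals (6). Since $3M\le T$, we have $\sum_{i\text{ reader}}|G(x_i,x)|\le T^2$. With (5), this gives
$$|g(x,r)-\kappa Y_j(x)|\le101\,\delta T^2+\tfrac14<\tfrac12 .$$
As $\kappa\ge0.99$ and $Y_j(x)$ is an integer, the signs agree whenever $Y_j(x)\ne0$. □

It remains to prove the two lemmas.

**Lemma 3.2.** *Suppose $|W|\le W_0$ with $W_0\ge1$. Let $0<\delta\le1$ and*
$$B\ge\max\big\{(2|\Omega|W_0)^2,\ 2(1+mW_0)^{L+1}/\delta\big\}.$$
*Then (4) is a positive definite kernel of the form (1). For any $m$ distinct training points with any labels,*
$$\big|z_i-y_i(1+y_iI(\xi_i))_+\big|\le\delta .$$
*Moreover, $g(\xi)=-I(\xi)$ for every point $\xi$ of level $L$ outside the sample.*

**Proof.** For $\xi\ne\xi'$, let $E(\xi,\xi')=|\Omega|\,K(\xi,\xi')B^{-(\lambda(\xi)+\lambda(\xi'))/2}$, and let $E=0$ on the diagonal. Then $|E|\le|\Omega|W_0/\sqrt B\le1/2$. After scaling its diagonal to one, $K$ is strictly diagonally dominant, so it is positive definite.

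Let $w=(a,a',u)$ be uniform on $\Omega^2\times[-1,1]$, and define
$$f(\xi,w)=\sqrt{|\Omega|B^{\lambda(\xi)}/2}\ \Big(\mathbf 1[\xi=a]+\operatorname{sign}\big(E(a,a')-u\big)\mathbf 1[\xi=a']\Big).$$
The sign has mean $E(a,a')$ over $u$, so expanding the product gives (1). When $W$ has a small circuit, $f$ is a small threshold network with a linear output.

Next, maximize (2) without the upper bounds on $\beta$. Optimality in coordinate $i$ says that
$$\beta_iK(\xi_i,\xi_i)=\Big(1-y_i\sum_{j\ne i}\beta_jy_jK(\xi_j,\xi_i)\Big)_+ .$$
In our notation this is $z_i=y_i\big(1+y_i(I(\xi_i)+e_i)\big)_+$, where
$$e_i=\sum_{j:\,\lambda(\xi_j)>\lambda(\xi_i)}B^{\lambda(\xi_i)-\lambda(\xi_j)}W(\xi_i,\xi_j)z_j .$$

Let $Z_l$ be the largest $|z_i|$ on levels at most $l$, with $Z_0=0$. Put $\bar e=mW_0Z_L/B$. Then $|e_i|\le\bar e$ and $Z_l\le1+\bar e+mW_0Z_{l-1}$. Hence $Z_L\le(1+\bar e)(1+mW_0)^L$. By the choice of $B$, we get $\bar e\le(1+\bar e)\delta/2$, and so $\bar e\le\delta$.

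Also $\beta_i\le Z_L/B\le1\le C$, so this is the solution of (2) itself. The last assertion follows directly from (4). □

**Lemma 3.3.** *Let a circuit of size $T'$ map vectors $a$ with entries in $\{0,\pm1\}$ to bits $b_e(a)\in\{\pm1\}$, and let $P\ge3$. There is a program with signals $\rho,u_1,u_2,\dots$ such that, for every $a\ne0$ with first nonzero entry $\sigma$, every $\delta$-run with $\delta\le1/(2000P)$ satisfies*
$$|\rho-\sigma|\le100\delta,\qquad|u_e-\rho\,b_e(\sigma a)|\le2^{-P}.$$
*The coefficients are dyadic, and the whole description has $\operatorname{poly}(T',P)$ bits.*

**Proof.** *Restoring gates.* As in von Neumann's work on unreliable circuits [19], we first build a gate that removes incoming errors. The function
$$4\varphi(2t)-2\varphi(4t)=2\operatorname{clip}(2t)-\operatorname{clip}(4t)$$
equals $\operatorname{sgn}(i)$ whenever $t$ is within $1/4$ of an integer $i$.

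Say that a signal *carries* a number in $\{0,\pm1\}$ if it is within $100\delta$ of it. Let $t$ be an integer combination of such signals, with coefficients of total magnitude at most $3$. Then $t$ is within $300\delta\le1/4$ of the corresponding integer $i$, and $|t|\le3.25$. Two nodes evaluate the displayed function with error at most $4\delta(7.5)+2\delta(14)=58\delta$. The result carries $\operatorname{sgn}(i)$.

*Logic.* The recursion $\sigma_1=a_1$, $\sigma_j=\operatorname{sgn}(2\sigma_{j-1}+a_j)$ ends at $\sigma$. Let $\rho$ be the signal that carries it. Represent a bit $b$ by a signal carrying $\sigma b$. The gates
$$\operatorname{sgn}(2a_j\pm\sigma)=\sigma\operatorname{sgn}(2\sigma a_j\pm1)$$
represent two bits that determine $\sigma a_j$. The gate $\operatorname{sgn}(\sigma-\sigma b-\sigma b')$ represents the NAND of $b$ and $b'$. We can therefore evaluate the circuit and obtain signals carrying $\sigma b_e(\sigma a)$.

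*Clipping over a wide range.* Feed a signal $v_0$ with $|v_0|\le2^{P+2}$ through a chain of $Q=2P+12$ nodes, with values $v_1,\dots,v_Q$. Let $d_j=(|v_j|-1)_+$. The map $\varphi$ preserves $\operatorname{clip}$ and halves $d_j$. The error of a step is at most $\delta(2+d_j)$. Thus $d_{j+1}\le\frac23d_j+2\delta$.

If $d_j\ge1$, the error is at most $d_j/2$, so the step leaves $\operatorname{clip}$ unchanged. Otherwise it changes $\operatorname{clip}$ by at most $3\delta$. Therefore
$$|v_Q-\operatorname{clip}(v_0)|\le3Q\delta+6\delta+(2/3)^Q2^{P+2}\le\tfrac18 .$$

*Refinement.* Let $u$ carry $\sigma b$. Then $u=b\rho+\zeta$ with $|\zeta|\le\Delta$, where initially $\Delta=1/8$. Feed $(u-\rho)/\Delta$ and $(u+\rho)/\Delta$ through two chains, and let $U$ be the sum of their outputs.

One of the two arguments is $\zeta/\Delta\in[-1,1]$. The other is $(2b\rho+\zeta)/\Delta$, which clips to $b\sigma$ and has magnitude at most $2^{P+2}$ as long as $\Delta\ge2^{-P}$. So $U$ is within $1/4$ of $\zeta/\Delta+b\sigma$. Since $|u-b\sigma|\le\Delta+100\delta\le1/4$, the signal
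$$u'=u-\Delta(U-u)$$
satisfies $|u'-b\rho|\le\Delta/2$. Repeat with $u'$ and $\Delta/2$ until the error is at most $2^{-P}$. Each output needs $O(P^2)$ nodes and coefficients of $O(P^2)$ bits. □

## 4 Generalization Bounds

The SVM of Section 3 inherits its generalization from the algorithm it runs. No margin or stability assumption is involved.

**Theorem 4.1.** *Let $A$ be a two-layer trainer of size $T$. There are $m,R\le\operatorname{poly}(T/\epsilon)$ and a kernel on $X\times[R]$ of the form (1), computed by a circuit of size $\operatorname{poly}(T/\epsilon)$, such that for every distribution $D$:*

*(a) The voted SVM on $m$ examples has expected error at most $\operatorname{err}_D(A)+\epsilon$.*

*(b) If $A$ is a linear trainer, the same holds for the plain SVM.*

**Proof.** Put $A$ in normal form. We first make it odd. On an initial segment $S_0$ of the sample, compute the two candidates $A(S_0)$ and $-A(-S_0)$. Return the one with fewer mistakes on the next $\lceil4/\epsilon^2\rceil$ examples. In case of a tie, return the first candidate exactly when the first label is $+1$.

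Flipping all labels swaps and negates the candidates, so this rule is odd. Each validation estimate has expected absolute deviation at most $\epsilon/4$. Hence the rule has expected error at most $\operatorname{err}_D(A)+\epsilon/2$.

Apply Theorem 3.1 with $G=0$, $1/\eta=\lceil12k/\epsilon\rceil$, and $M\ge2/\eta$ large enough for this rule, which ignores any extra examples. Conditioned on the tags, $S$ is an i.i.d. sample from $D$.

For (a), assume the good event and fix $x$. If every tag in every $O_j$ voted as unit $j$ does, the output tags would produce the network's prediction with a lead of at least $(1-\eta)R/k$. The other tags and the training tags change the tally by at most $\eta R+2m\le3\eta R$, which is smaller. So the vote equals the network on all of $X$. The good event fails with probability at most $4\eta\le\epsilon/2$.

For (b), $k=1$. A fresh tag is an unused output tag with probability at least $1-2\eta$. The total loss is at most $6\eta\le\epsilon/2$. □

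In (b), the tags can be moved inside the kernel if two independent inputs coincide with probability at most $\epsilon/m^2$. Take $r$ to be an $(m+1)$-wise independent hash of $x$. This gives a random kernel on $X$ itself and adds at most $\epsilon$ to the error.

The kernel also need not be tailored to one algorithm. The next corollary uses the enumeration idea of Levin, applied to learning in [13].

**Corollary 4.2.** *For all $n$, $T\ge n$ and $\epsilon$, a single kernel satisfies Theorem 4.1(a) simultaneously for all deterministic two-layer trainers given by a computer program of at most $\log_2T$ bits that runs in time $T$.*

**Proof.** There are at most $2T$ such programs. Stop each after $T$ steps and replace malformed outputs by zeros. Concatenate their feature maps, train them all, and keep the best network on $O(\epsilon^{-2}\log(2T))$ fresh examples. This is a trainer of size $\operatorname{poly}(T/\epsilon)$. By Hoeffding's inequality, its expected error is within $\epsilon/2$ of the best program's. Apply Theorem 4.1 with $\epsilon/2$. □

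### 4.1 Bounds for Parities

For $U\subseteq[n]$, let $\chi_U(x)=\prod_{i\in U}x_i$. Under the uniform distribution, Bessel's inequality shows that any kernel expansion on $m$ examples has squared loss at least $1-m/\binom ns$, on average over sets $U$ of size $s$. Classification error behaves differently.

**Corollary 4.3.** *With noiseless labels and suitable kernels, a tagged SVM attains expected error $\epsilon$ with the following sample size and running time.*

1. *Voted SVM, all parities, every marginal: $\operatorname{poly}(n/\epsilon)$.*
2. *Plain SVM, parities with $|U|\le s$, uniform marginal: $n^{O(\sqrt{s\log(1/\epsilon)})}\operatorname{poly}(1/\epsilon)$.*
3. *Plain SVM with a random kernel, all parities, every marginal: the same bound with $s=n$.*

**Proof.** Gaussian elimination on $O(n/\epsilon)$ examples finds a consistent parity $\chi_U$, which has expected error at most $\epsilon$. Under the uniform marginal it finds the target with probability at least $1-\epsilon$. It remains to express $\chi_U$ in the required form, apply Theorem 4.1, and rescale $\epsilon$.

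The parity alternates in sign along the possible values of $u=\sum_{i\in U}x_i$. It is therefore a constant plus a signed sum of $|U|$ threshold units, which proves 1.

For 2 we use a polynomial from [5]. Let $t=\sqrt{2s\ln(2/\epsilon)}$. By Hoeffding's inequality, $|u|\le t$ with probability at least $1-\epsilon$. Form the product $\prod_j(u-j)$ over integers $j$ with $|j|\le t$ and $j\not\equiv|U|\pmod 2$. Up to a global sign, it has the sign of $\chi_U$ whenever $|u|\le t$. Its degree is at most $t+1$, so expanding it in monomials gives a linear trainer of size $n^{O(t)}\operatorname{poly}(1/\epsilon)$.

For 3, let the seed be a uniform $x^0\in X$. Write $\chi_U(x)=\chi_U(x^0)\chi_U(x\odot x^0)$, where $\odot$ is the coordinatewise product. For every fixed $x$, the point $x\odot x^0$ is uniform, so the same polynomial applies. □

One might hope to prove that the plain SVM needs superpolynomially many examples. That would show that inner product modulo two has no polynomial-size depth-two threshold circuits with unrestricted weights. To our knowledge this long-standing problem is open.

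**Corollary 4.4.** *Suppose that $(U,x)\mapsto\chi_U(x)$, as a function of $2n$ bits, has a depth-two threshold circuit with $\Gamma$ gates. Then a plain tagged SVM with a random kernel learns noiseless parities under every marginal in time $\operatorname{poly}(\Gamma,n,1/\epsilon)$.*

**Proof.** We use the hashing argument of Alman and Williams [3]. All weights may be taken to be integers with $b=\operatorname{poly}(\Gamma,n)$ bits [18]. Each bottom gate compares an integer computed from $U$ with one computed from $x$. Splitting on the first bit where they differ, we write the gate as a sum of $O(b)$ equality tests between a string computed from $U$ and a string computed from $x$.

Hash these strings, pairwise independently, into $O(\Gamma b/\epsilon)$ buckets. For each fixed $(U,x)$, all the tests keep their values with probability at least $1-\epsilon$. Equality of hashes is the inner product of two indicator vectors. The top gate thus becomes a halfspace over random features of $x$, with weights computable from $U$. Combine this with Gaussian elimination and Theorem 4.1(b). □

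### 4.2 A Converse for Known Marginals

Fix a marginal and a class of targets for each $n$, and let the labels be noiseless. Say that a type of method *learns* the class if, for all $n$ and $\epsilon$, some possibly randomized method of that type and of size $\operatorname{poly}(n/\epsilon)$ has expected error at most $\epsilon$ on every target. The size of a tagged SVM bounds $m$, $R$ and a circuit for its integer kernel.

**Theorem 4.5.** *In this setting, plain SVMs learn the class if and only if linear trainers do. Voted SVMs learn it if and only if two-layer trainers do.*

**Proof.** One direction is Theorem 4.1. For the other, take an SVM with error $\epsilon$ and sample size $m$. Let the trainer's seed contain its kernel and $m$ tagged points $\xi_i$ drawn from the marginal. The features are $K(\xi_i,(x,r))$ for $i\in[m]$ and $r\in[R]$.

On its own examples, the trainer runs a second SVM, with error $\epsilon/m$, and uses it to label the $\xi_i$. All these labels are correct with probability at least $1-\epsilon$. It then solves (2) on the $\xi_i$ and clears denominators.

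Each $g(\cdot,r)$ is linear in the features. Choosing $r$ from the seed gives a linear trainer, and voting over $r$ gives a two-layer trainer. The expected error is at most $2\epsilon$. □

## 5 Comparison to Random Features

The converse needs the marginal in order to choose its features. When the marginal is unknown, random projection still replaces a kernel by few features if there is a large margin [7]. Without a margin, no such replacement is possible in general.

Barzilai [8] recently separated learned from fixed features in the distribution-free setting. In the following separation, the stronger side is an SVM with a fixed kernel. The lower bound is in the probabilistic sense of [16].

**Theorem 5.1.** *Let $q\ge2$ be a power of two and $n=6\log_2q+2$. There is a class $\mathcal H$ of functions $X\to\{\pm1\}$ with these properties.*

1. *For every $\epsilon$ there is a deterministic kernel whose plain tagged SVM, given $\operatorname{poly}(n/\epsilon)$ noiseless examples, has expected error at most $\epsilon$ for every $h\in\mathcal H$ and every marginal.*
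2. *For every distribution over feature maps $\Phi:X\times[R]\to\mathbb R^d$, with any $R$ and $1\le d\le q/5000$, there are $h\in\mathcal H$ and a marginal such that*
$$\mathbb E_\Phi\min_w\Pr_{x,r}\big[\operatorname{sign}\langle w,\Phi(x,r)\rangle\ne h(x)\big]\ge0.4 .$$

*The class and the kernel depend on a non-explicit table of $q^7$ signs. The kernel is computable in polynomial time given access to that table.*

**Proof.** We place random signs on a real incidence structure, following [14], and use a variant of Wenger's geometry [20]. Identify $X$ with $[q]\times[2q^2]\times[2q^3]$. A *line* is a set
$$\ell=\{(i,\ u+it,\ v+it^2):i\in[q]\},\qquad t\in[q],\ u\in[q^2],\ v\in[q^3].$$
There are $4q^6$ points, $q^6$ lines and $q^7$ incidences. Two lines share at most one point. There are no triangles, because three distinct directions $(1,t,t^2)$ are linearly independent. Hence a point outside $\ell$ is joined by a line to at most one point of $\ell$. The quadratic
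$$Q_\ell(x)=(x_2-u-tx_1)^2+(x_3-v-t^2x_1)^2$$
vanishes on $\ell$ and is at least $1$ on the rest of $X$.

Give each incidence a sign $\psi(\ell,x)$. For each line $\ell$ and $a,b\in\{\pm1\}$, the class $\mathcal H$ contains the function equal to $a\psi(\ell,x)$ on $\ell$ and to $b$ elsewhere.

*Lower bound.* We use Warren's theorem in the form given in [4]: $N$ quadratics in $V\le N$ real variables have at most $(16eN/V)^V$ sign patterns, zeros included.

The $N=q^7$ numbers $\langle w_\ell,\Phi(x)\rangle$, for $x\in\ell$, are quadratics in $V=5q^6d\le N/1000$ variables. They have at most $e^{0.011N}$ patterns. By Hoeffding's inequality, a random $\psi$ agrees with a fixed pattern on at least $0.6N$ incidences with probability at most $e^{-0.02N}$. Taking the largest allowed $d$, fix a table $\psi$ that has this agreement with no pattern.

For every $\Phi$, every $r$ and all vectors $w_\ell$, the error against $\psi$ on a uniform incidence is then at least $0.4$. Average over $r$ and $\Phi$. Some line, with the uniform marginal on it, witnesses 2.

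*Upper bound.* We apply Theorem 3.1 with $k=1$. Let $F$ consist of the ten monomials of degree at most two in $x_1,x_2,x_3$. Put $G(x,x)=3M$. For distinct points on a common line $\ell$, put $G(x,x')=\psi(\ell,x)\psi(\ell,x')$. Put $G=0$ otherwise. Then $|V_S|\le9M^2$.

The rule $c$ has two cases, and does not consult $\psi$.

- If some quadratic strictly separates the sample, find one, $Q$, with integer coefficients by linear programming. Output $10M^2(2Q+1)$.
- Otherwise, find a line $\ell'$ and a sign $b'$ such that all examples off $\ell'$ have label $b'$. Output $10M^2b'Q_{\ell'}$, or zero if there is no such pair.

In the second case each label occurs at two distinct points, since otherwise a constant or a small sphere would separate the sample. So there are at most two candidate pairs, and the rule takes polynomial time. To make it odd, multiply the labels by the first label before running it, and multiply the output by the same sign. The description above remains valid.

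Let the target $h$ have parameters $(\ell,a,b)$, and condition on $|S|=M'\in[M,3M]$. In the first case the quadratic overrides $V_S$. By the VC bound for consistent hypotheses [10], this case contributes $O(\log M/M)$ to the expected error.

In the second case we claim that $\ell'=\ell$. If $b'=b$, both lines contain two points labeled $-b$. Suppose instead that $b'=-b$. Since $b(2Q_\ell-1)$ does not separate the sample, some example on $\ell$ has label $b$, and it must lie on $\ell'$. Likewise, some example on $\ell'$ has label $-b$, and it must lie on $\ell$. Again the lines share two points.

Moreover, $b'=b$ unless the whole sample lies on $\ell$. Off $\ell$ the quadratic overrides $V_S$, so mistakes there have probability at most $1/(M'+1)$.

On $\ell$ we have $Y_1=V_S$. Consider $M'+1$ examples, of which $j$ lie on $\ell$, and leave out one example $x\in\ell$. If $x$ occurs again, the term $G(x,x)$ ensures that $h(x)V_S(x)>0$. Otherwise each of the other $j-1$ examples on $\ell$ contributes $+1$ to $h(x)V_S(x)$. So $h(x)V_S(x)\le0$ requires at least $j-1$ examples off $\ell$ that are joined to $x$.

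Each example off $\ell$ is joined to at most one point of $\ell$. The number of bad choices of $x$ is therefore at most $\min\{j,M'/(j-1)\}\le\sqrt{M'}+1$. By exchangeability, points of $\ell$ contribute $O(1/\sqrt M)$.

Altogether $\Pr[h(x)Y_1(x)\le0]=O(1/\sqrt M)$. By Theorem 3.1, the plain SVM has expected error at most $O(1/\sqrt M)+6\eta$. Take $1/\eta=\lceil12/\epsilon\rceil$ and $M$ a large multiple of $\epsilon^{-2}$. □

## 6 Discussion

With random tags and a final vote, a fixed kernel and a convex objective can reproduce any efficient training of a two-layer threshold network with polynomially bounded integer output weights. The search for assumptions that make this kernel approach efficient therefore loses nothing against the search for efficient trainers of such networks. This does not make worst-case networks easy to learn, since the SVM matches the best efficient algorithm and not the best network.

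The known kernel lower bounds remain valid. We control only the sign of $g$, so we promise neither a large margin nor a small squared loss. The vote is also a nonlinear operation that those bounds do not cover. What our results rule out is reading them as bounds on the classification error of arbitrary SVMs.

The construction is not a practical proposal. The polynomials are large, the kernel's entries span exponentially many scales, and the guarantee holds at the sample size for which the kernel was built. We prove nothing new about the fully connected kernel of [15].

Three questions remain. The first is whether a deterministic kernel without tags can have the same power on every distribution. The second is whether trainers of deeper networks can be emulated. The SVM can already compute their weights, and the obstacle is evaluating them on the test point. The third is whether the table in Theorem 5.1 can be made explicit. By the hashing argument of Corollary 4.4, that would give an explicit function requiring exponentially large depth-two threshold circuits.
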